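# Circumnavigation of a Moving Target Using Distance Measurements: The Exact Worst-Case Error in the Plane and, up to Half Speed, in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an agent in $\mathbb R^n$, $n\ge2$, that must orbit a target at distance $d$ while measuring only its distance from the target, without noise. The agent's speed is limited, but its acceleration is not. The target moves arbitrarily at up to a known fraction $\nu<1$ of the agent's top speed, and the prescribed orbit uses a fraction $\sigma<1-\nu$. We give a sampled-data law under which, from any initial position, the distance converges exponentially to $d$ and the localization error is ultimately at most $\sqrt{2(n-1)/n}\,\nu d$. If $n=2$ or $\nu\le1/2$, no deterministic sampled-data or continuous law that attains the distance can guarantee less. In the remaining cases we determine the optimal error within a factor $\sqrt{3/2}$. If $\nu+\sigma<1/(n-1)$, the same law also has the least worst-case angular deviation from the orbit, and all its errors vanish exponentially for every target of bounded acceleration. A variant with bounded agent acceleration comes within any given tolerance of the worst-case bounds.

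## I. Introduction

An agent that monitors a target from a standoff distance may be able to sense only how far away the target is. It must then infer the target's direction from the way its own motion changes that distance. If the target also moves, the two motions are confounded in a single reading. This paper determines how much accuracy is lost as a result.

Shames, Dasgupta, Fidan and Anderson [1] solved the problem for a stationary target in two and three dimensions. Their estimate of the target's position converges exponentially, and so does the distance. In [2] they allowed a sufficiently slow drift and obtained approximate circumnavigation, with an error bound proportional to the drift speed.

Faster targets have been studied for nonholonomic vehicles. Matveev, Teimoori and Savkin [3] and Dong, You, Xie and Hu [4] treat the plane, and Matveev and Semakova [5] treat three dimensions. These vehicles are less agile than the agent of [1] or ours. On the other hand, these papers bound the target's acceleration as well as its speed, and they regulate the range without localizing the target. Worst-case tracking with an imprecise position sensor is studied in [6]. To our knowledge, the best worst-case accuracy of distance-only circumnavigation has not been determined before.

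We retain the sensing model of [1], impose a speed limit on the agent, and assume only a speed bound on the target. Let $\nu$ and $\sigma$ be the target's and the orbit's speed bounds as fractions of the agent's, with $\nu+\sigma<1$, and put

$$\kappa_m=\sqrt{2(m-1)/m}.$$

For noise-free measurements and the deterministic laws defined in Section II, we prove the following.

1. The distance can be made to converge to $d$ exponentially, from every initial position and in every dimension $n\ge2$.
2. Among laws that make the distance converge, the least worst-case ultimate localization error is exactly $\kappa_n\nu d$, provided that $n=2$ or $\nu\le1/2$. This is $\nu d$ in the plane and $2\nu d/\sqrt3$ in space.
3. If $\nu+\sigma<1/(n-1)$, the least worst-case ultimate angular deviation from the orbit is exactly $\arcsin(\kappa_n\nu)$. In the plane this condition adds no restriction.
4. If the target's acceleration has a known bound, the localization and orbit errors tend to zero exponentially. Thus the convergence conclusions of [1] extend to such targets.

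One law achieves all four. It gives up the bound on the agent's acceleration imposed in [1], as every law achieving item 1 must. That bound can be restored at the cost of an arbitrarily small additional error.

Several ingredients are borrowed. A heading proportional to the measured signal appears in bounded extremum seeking [7], and in the derivative term of [4]. Growing probing frequencies are used in [8] to track a smooth moving optimum exactly, there with unbounded speed. Estimating by a center of the set consistent with the data, and proving lower bounds through indistinguishable inputs, are standard in optimal recovery [9]. The number $\kappa_n$ is Jung's constant for $\mathbb R^{n-1}$ [10], [11]. The main new step is to show that a target can force Jung's extremal configuration, a regular simplex of indistinguishable positions, against an agent that steers to prevent it.

Section II formulates the problem and Section III gives the algorithm. Section IV analyzes one cycle of it, and Section V proves convergence. Section VI selects the parameters. Section VII proves the lower bounds and the main result, Theorem 7.2. Section VIII lists open questions. The longer proofs are in the Appendix.

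## II. Problem Statement

We take $d$ as the unit of length and the agent's top speed as the unit of speed. The norm $\|\cdot\|$ is Euclidean. The agent is at $y(t)\in\mathbb R^n$ and the target is at $x(t)$. A target path is *admissible* if it is $\nu$-Lipschitz, where $0<\nu<1$ is known.

The desired relative orbit is a $\sigma$-Lipschitz curve $y^*(t)$ on the unit sphere, with $\sigma>0$ and $\nu+\sigma<1$. If $\nu+\sigma>1$, the point $x+y^*$ could outrun the agent. The orbits $\dot y^*=A(t)y^*$ of [1] are examples when $\|A(t)\|\le\sigma$.

**Problem 2.1.** Using $y(t)$ and the measurement

$$D(t)=\|y(t)-x(t)\|,$$

steer the agent so that $D(t)\to1$ for every admissible target. Subject to this, minimize the worst-case ultimate values of

1. the *localization error* $\|\hat x(t)-x(t)\|$ of an estimate $\hat x$, and
2. the *phase error* $\angle(y(t)-x(t),y^*(t))$.

For the lower bounds we must say which laws compete.

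**Constraint 2.1.** A law has review times $0=T_0<T_1<\cdots$. At $T_j$ it selects $T_{j+1}$ and a feedback map for $[T_j,T_{j+1}]$, as arbitrary deterministic functions of the record $D|_{[0,T_j]}$. The map is causal and continuous in the uniform norm. It sends nonnegative 2-Lipschitz continuations of the record to 1-Lipschitz continuations of $y$. Each admissible target must determine a unique closed-loop path on every interval $[0,t]$, with $T_j\to\infty$. The estimate $\hat x(t)$ is any function of $y(0)$ and $D|_{[0,t]}$.

This class contains all deterministic sampled-data laws whose sampling times do not accumulate, and all well-posed continuous dynamic feedback laws, provided that they respect the speed limit. Define

$$\mathcal E_n(\nu)=\inf\ \sup_x\ \limsup_{t\to\infty}\|\hat x(t)-x(t)\|. \tag{II.1}$$

The supremum is over admissible targets, and the infimum is over laws that give $D\to1$ for all of them.

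## III. Proposed Algorithm

After a straight initial run, the agent works in cycles. Each cycle has a short probing phase and a longer cruising phase. The parameters are a rate $\alpha\ge0$, a small first cycle length $h_0>0$, a number $\lambda$ and a curve $\Gamma$. Section VI shows that the following assumption can always be met.

**Assumption 3.1.**

(i) $\lambda\ge\kappa_n$, and $\delta:=\sqrt{1-\kappa_{n-1}^2/\lambda^2}$ satisfies $\eta:=\delta-\nu-\sigma>0$.

(ii) $\Gamma$ is a 1-Lipschitz map from $\mathbb R$ to the unit sphere, with $\Gamma(\chi)=(\cos\chi,\sin\chi,0,\dots,0)^\top$ for $|\chi|\le\pi$.

(iii) There is $L>\pi$ such that, for every unit vector $p$, the maximum of $p^\top\Gamma$ on each of $[-L,-\pi]$ and $[\pi,L]$ is at least $(1+\nu+\sigma)/2$.

We write $\bar D$ for the reading supplied to the algorithm. It equals $D$ in Problem 2.1, but allowing small errors will be useful in Section VI. For a nonempty compact set $F$, let $z(F)$ be the point of least norm in its convex hull.

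*Initial run.* Set

$$t_0=\frac{2(\bar D(0)+3)}{1-\nu},\qquad t^\dagger=t_0+\frac{3t_0}{\sigma},\qquad c(t)=y^*(\max\{t,t^\dagger\}).$$

On $[0,t_0]$ use $\dot y=c(t_0)$. Let $R(t)$ pass affinely from $\bar D(t_0)$ to $1$ on $[t_0,t^\dagger]$, and equal $1$ afterwards. The reference for $r=y-x$ is $r^*=Rc$.

*Cycles.* For $k\ge0$ put

$$h_k=h_0\exp(-\alpha(t_k-t_0)),\qquad s_k=t_k+h_k^2,\qquad t_{k+1}=t_k+h_k,\qquad c_k=c(t_k).$$

Then $t_k\to\infty$, since bounded $t_k$ would keep $h_k$ away from zero.

*Probing, on $[t_k,s_k]$.* Take a finite set $\mathcal Q_k$ of unit vectors such that $(1+h_k)\max_{q\in\mathcal Q_k}|q^\top p|\ge\|p\|$ for all $p$. Put $\tau_k=h_k^2/(2|\mathcal Q_k|)$. For each $q\in\mathcal Q_k$ in turn, move with velocity $q$ for time $\tau_k$, and then with velocity $-q$ for time $\tau_k$. If this probe starts at time $s$, record

$$m_k(q)=\frac{2\bar D(s+\tau_k)-\bar D(s)-\bar D(s+2\tau_k)}{2\tau_k}.$$

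The misfit of a candidate direction $p$ is

$$\varrho_k(p)=(1+h_k)\max_{q\in\mathcal Q_k}|m_k(q)-q^\top p|.$$

Whatever the data are,

$$\|p-p'\|\le\varrho_k(p)+\varrho_k(p'). \tag{III.1}$$

*Cruising, on $[s_k,t_{k+1}]$.* With $P_k=I-c_kc_k^\top$, define

$$F_k=\Big\{\frac{P_kp}{\|P_kp\|}:\ \|p\|=1,\ \|P_kp\|\ge\lambda\varrho_k(p)+h_k\Big\},\qquad b_k=-\frac{z(F_k)}{\|z(F_k)\|}.$$

If $F_k$ is empty, let $b_k$ be any unit vector orthogonal to $c_k$. Let $U_k=O_k\Gamma$, where $O_k$ is an orthogonal matrix with first columns $c_k,b_k$. Put

$$\bar\chi(t)=\frac\pi4+\frac1{h_k^2}\Big[\bar D(t)-R(t)-\frac{t_{k+1}-t}{t_{k+1}-s_k}\big(\bar D(s_k)-R(s_k)\big)\Big]. \tag{III.2}$$

The control law is

$$\dot y(t)=U_k(\bar\chi(t')), \tag{III.3}$$

where $t'$ is the latest of the instants $s_k+jh_k^3$, $j=0,1,\dots$, not exceeding $t$.

*Estimation.* If $\kappa_n\nu<1$, set $\gamma=\min\{(1-\nu)/6,\ (1-\kappa_n^2\nu^2)/4\}$, $z_{-1}=c_0$, and

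$$S_k=\{p:\ \|p\|=1,\ \varrho_k(p)\le\nu+5h_k,\ p^\top z_{k-1}\ge\gamma\},\qquad z_k=z(S_k).$$

If $\kappa_n\nu\ge1$, omit the last condition in $S_k$ and set $z_k=0$. Let $\hat e_k$ be the point nearest to $c_k$ in the closed convex set

$$W_k=\{w:\ \|w-p\|\le\kappa_n(\nu+11h_k)\text{ for all }p\in S_k\}.$$

The estimate is $\hat x=y$ before $s_0$, and thereafter

$$\hat x(t)=y(t)-R(t)\hat e_k,\qquad s_k\le t<s_{k+1}. \tag{III.4}$$

The velocity has norm one and changes finitely often in each cycle. With $\bar D=D$, the law therefore obeys Constraint 2.1.

## IV. Analysis

In this section and the next, Assumption 3.1 holds and the target is admissible. We also assume that

$$|\bar D-D|\le h_0\tau_0\ \text{ on }[0,t_0],\qquad |\bar D-D|\le h_k\tau_k\ \text{ on }[t_k,t_{k+1}]. \tag{IV.1}$$

All constants, including those in $O(\cdot)$, depend only on $n,\nu,\sigma,\lambda,L,\alpha$. We take $h_0$ sufficiently small in terms of these quantities. In particular, $h_0\le1/8$ and $\exp(2\alpha h_0)\le2$.

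Write $e=r/D$ and $\phi=\angle(e,c)$, with values $e_k$ and $\phi_k$ at $t_k$. The initial run gives

$$c_0^\top r(t_0)\ge(1-\nu)t_0-D(0)\ge\tfrac12(1-\nu)t_0+2,\qquad D(t_0)\le3t_0-1.$$

Hence $1\le\bar D(t_0)\le3t_0$, and

$$\cos\phi_0\ge(1-\nu)/6,\qquad R\ge1,\qquad\|\dot r^*\|\le\sigma. \tag{IV.2}$$

We begin with a form of the spherical Jung theorem [10], [11], and include its short proof.

**Lemma 4.1.** Let $F$ be a nonempty compact set of unit vectors in an $m$-dimensional Euclidean space, with diameter at most $2\beta$. Let $z=z(F)$. Every $f\in F$ satisfies

$$z^\top f\ge\|z\|^2,\qquad\|f-z\|^2\le1-\|z\|^2\le\kappa_{m+1}^2\beta^2.$$

If $z\ne0$, then $\kappa_{m+1}$ may be replaced by $\kappa_m$.

*Proof.* The first inequality is the optimality condition for $z$, and it implies the second. If $z=\sum_{i=1}^N\omega_if_i$ is a convex combination of points of $F$, then

$$1-\|z\|^2=\tfrac12\sum_{i,j}\omega_i\omega_j\|f_i-f_j\|^2\le2\beta^2\Big(1-\sum_i\omega_i^2\Big)\le\kappa_N^2\beta^2.$$

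Carathéodory's theorem allows $N\le m+1$. If $z\ne0$, all points of positive weight lie in the hyperplane $z^\top f=\|z\|^2$, so it allows $N\le m$. ∎

This shows that one steering direction serves all the candidates in $F_k$.

**Lemma 4.2.** The vector $b_k$ is well defined, and $b_k^\top f\le-\delta$ for all $f\in F_k$.

*Proof.* The set $F_k$ is compact, and we may assume it is nonempty. Let $f,f'\in F_k$ arise from $p,p'$, and put $a=\|P_kp\|$, $a'=\|P_kp'\|$. Since $f-f'$ and $f+f'$ are orthogonal, (III.1) gives

$$\tfrac12(a+a')\|f-f'\|\le\|af-a'f'\|\le\|p-p'\|<(a+a')/\lambda.$$

Thus $F_k$ has diameter less than $2/\lambda$. Apply Lemma 4.1 with $m=n-1$. As $\lambda\ge\kappa_n$, we have $z(F_k)\ne0$. The last assertion of that lemma then gives $\|z(F_k)\|\ge\delta$, and its first inequality completes the proof. ∎

Next we show that the distance is regulated whatever $b_k$ is. On $[s_k,t_{k+1}]$, define $\chi(t)$ by (III.2) with $D(t)$ in place of $\bar D(t)$, leaving $\bar D(s_k)$ unchanged.

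**Lemma 4.3.** On $[t_k,t_{k+1}]$ we have $D\ge1/2$, $\|\dot e\|\le4$, $|\dot\phi|\le5$ and $D-R=O(h_k^2)$. Almost everywhere on $[s_k,t_{k+1}]$,

$$\dot y=U_k(\chi)+O(h_k),\qquad h_k^2\dot\chi=e_k^\top(U_k(\chi)-\dot x)-c_k^\top\dot r^*+O(h_k). \tag{IV.3}$$

*Proof.* We prove by induction that $|D(t_k)-R(t_k)|\le2(L+1)h_k^2$. For $k=0$ this follows from (IV.1).

Assume it for $k$ and write $h=h_k$. Since $|\dot D|\le2$ and $R\ge1$, we have $D\ge1/2$ throughout the cycle. The bounds on $\dot e$ and $\dot\phi$ follow. Also $D-R=O(h^2)$ on $[t_k,s_k]$.

During cruising, $|\chi-\bar\chi|\le h$ and $\dot\chi=O(h^{-2})$. The sampling period is $h^3$, so $\chi(t)-\bar\chi(t')=O(h)$. This proves the first relation in (IV.3). The second follows by differentiating $\chi$, using $\dot D=e^\top(\dot y-\dot x)$ and $\dot R=c^\top\dot r^*$.

By Assumption 3.1(iii), there are $\chi_+\in[\pi,L]$ and $\chi_-\in[-L,-\pi]$ with

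$$\mp e_k^\top U_k(\chi_\pm)\ge(1+\nu+\sigma)/2>\nu+\sigma.$$

By (IV.3), $\dot\chi<0$ almost everywhere while $\chi$ is near $\chi_+$, and $\dot\chi>0$ while it is near $\chi_-$. Since $|\chi(s_k)-\pi/4|\le h$, it follows that $|\chi|\le L$ throughout. Hence $D-R=O(h^2)$ during cruising, and

$$|D(t_{k+1})-R(t_{k+1})|\le(L+1)h_k^2\le2(L+1)h_{k+1}^2.\qquad∎$$

Let $\mu_k$ be the largest value of $\|x(s)-2x(s+\tau_k)+x(s+2\tau_k)\|/(2\tau_k)$ over the starting times $s$ of the probes in cycle $k$. Always $\mu_k\le\nu$. If $\dot x$ is $a$-Lipschitz, then $\mu_k\le a\tau_k/2\le ah_k^2$.

**Lemma 4.4.** The true direction satisfies $\varrho_k(e_k)\le\mu_k+5h_k$.

*Proof.* During probing, $\|e-e_k\|\le4h_k^2$. Thus $\dot D$ differs from $e_k^\top(\dot y-\dot x)$ by at most $8h_k^2$. Integrate over the two halves of a probe, subtract, and use (IV.1). This gives

$$|m_k(q)-q^\top e_k|\le\mu_k+8h_k^2+2h_k\le\mu_k+3h_k.$$

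Multiplying by $1+h_k$ proves the claim. ∎

The last lemma of this section says that a large phase error decreases, even though the target can influence the heading through (III.2).

**Lemma 4.5.** There is a constant $C_1$ such that, if $\phi_k\le\pi/2$ and $\sin\phi_k\ge\lambda\mu_k+C_1h_k$, then

$$\phi_{k+1}\le\phi_k-\frac{\eta h_k}{2R(t_k)}.$$

*Proof.* See Appendix A.

## V. Exponential Convergence and Error Bounds

We now combine the cycles.

**Theorem 5.1.** Under Assumption 3.1 and (IV.1), there are constants $\bar h,C>0$ with the following property. Let $h_0\le\bar h$ and put

$$H(t)=Ch_0\exp(-\alpha(t-t_0)).$$

For all initial positions, every admissible target, and all sufficiently large $t$:

(i) $|D(t)-1|\le H(t)$.

(ii) $\|\hat x(t)-x(t)\|\le\kappa_n\nu+H(t)$.

(iii) If $\lambda\nu<1$, the phase error is at most $\arcsin(\lambda\nu)+H(t)$.

(iv) If $\dot x$ is $a$-Lipschitz and $ah_0\le1$, then

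$$\|\hat x(t)-x(t)\|+\|y(t)-x(t)-y^*(t)\|\le H(t).$$

When $\lambda\nu<1$ and $\alpha>0$, the condition $ah_0\le1$ in (iv) may be dropped.

*Proof.* On $[t_k,t_{k+2}]$ we have $h_k\le2h_0\exp(-\alpha(t-t_0))$. It therefore suffices to obtain errors $O(h_k)$. After $t^\dagger$ we have $R=1$ and $c=y^*$, so (i) follows from Lemma 4.3.

For (ii), we claim that $e_k\in S_k$ and $z_k\in W_k$ for every $k$. If $\kappa_n\nu\ge1$, this is immediate from Lemma 4.4 and $z_k=0$.

Otherwise, suppose that $e_k^\top z_{k-1}\ge\gamma$, which holds for $k=0$ by (IV.2). Then $e_k\in S_k$ by Lemma 4.4. By (III.1), $S_k$ has diameter at most $2(\nu+5h_k)$. It lies in a closed half-space that excludes the origin, so $z_k\ne0$. Lemma 4.1 gives $z_k\in W_k$ and

$$e_{k+1}^\top z_k\ge1-\kappa_n^2(\nu+5h_k)^2-4h_k\ge\gamma.$$

The claim follows by induction. Thus $\hat e_k$ exists, and $\|\hat e_k-e_k\|\le\kappa_n(\nu+11h_k)$. For $t\ge t^\dagger$ in $[s_k,s_{k+1})$, Lemma 4.3 gives

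$$\|\hat x(t)-x(t)\|\le\|\hat e_k-e_k\|+O(h_k). \tag{V.1}$$

This proves (ii).

We treat the phase in (iii) and (iv) together. In (iii), put $\bar\phi=\arcsin(\lambda\nu)$. In (iv), $\mu_k\le h_k$, and we put $\bar\phi=0$. In either case there is a constant $C_2$ with

$$\arcsin(\lambda\mu_k+C_1h_k)\le\bar\phi+C_2h_k.$$

If $\phi_k\le\pi/2$, then either Lemma 4.5 applies or $\phi_{k+1}\le\bar\phi+(C_2+5)h_k$. For small $h_0$, induction from (IV.2) therefore gives $\phi_k\le\pi/2$ for all $k$.

Let $B_k=\bar\phi+(C_2+6)h_k$. For small $h_0$,

$$B_k-B_{k+1}\le(C_2+6)\alpha h_k^2\le\eta h_k/4.$$

When $t_k\ge t^\dagger$, the same two alternatives give

$$\phi_{k+1}-B_{k+1}\le\max\{0,\ \phi_k-B_k-\eta h_k/4\}. \tag{V.2}$$

Since $\sum h_k=\infty$, we have $\phi_k\le B_k$ for all large $k$. Together with Lemma 4.3, this proves (iii) and the bound on $y-x-y^*$ in (iv).

In (iv) we also have $\varrho_k(e_k)\le6h_k$. By (III.1), $e_k\in W_k$. Projection onto $W_k$ is nonexpansive, so

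$$\|\hat e_k-e_k\|\le\|c_k-e_k\|\le\phi_k.$$

Now (V.1) completes (iv).

Finally, suppose that $\lambda\nu<1$ and $\alpha>0$. The proof of (iii) gives $\phi_k\le\pi/2$ for all $k$. Whatever $a$ is, $\mu_k\le h_k$ for large $k$. Hence (V.2) eventually holds with $\bar\phi=0$, and the rest of the argument is unchanged. ∎

**Remark 5.1.** In the plane one may take $\lambda=1$. The phase error then stays below $\pi/2$ from some time on. The agent therefore winds around every admissible target at the same mean angular speed as $y^*$, for any orbit speed below $1-\nu$.

## VI. Choosing $\lambda$, $\Gamma$ and $\alpha$

**Lemma 6.1.** Assumption 3.1 can be met whenever $\nu+\sigma<1$. It can be met with $\lambda=\kappa_n$ whenever $\nu+\sigma<1/(n-1)$.

*Proof.* We have $\delta\to1$ as $\lambda\to\infty$. For $\lambda=\kappa_n$,

$$\delta^2=1-\frac{n(n-2)}{(n-1)^2}=\frac1{(n-1)^2}.$$

To construct $\Gamma$, choose a finite subset of the unit sphere such that every unit vector has inner product at least $(1+\nu+\sigma)/2$ with one of its points. Continue the circle beyond each of $\pm\pi$ by unit-speed geodesic arcs through all these points, and keep $\Gamma$ constant afterwards. ∎

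Any $\alpha>0$ gives exponential convergence at rate $\alpha$, at the cost of ever faster probing. The choice $\alpha=0$ gives a law with a fixed sampling pattern and bounded acceleration.

**Corollary 6.1.** Take $\alpha=0$, $h_0\le\bar h$, $\mathcal Q_k=\mathcal Q_0$ and $\zeta=h_0\tau_0/2$. Apply the algorithm to a virtual position $\bar y$, and move the agent by

$$\zeta\dot y=\bar y-y,\qquad\bar y(0)=y(0).$$

Suppose that the sensor reports $\|y-x\|$ with error at most $\zeta$. Then $\|\dot y\|\le1$, and $\|\ddot y\|\le2/\zeta$ almost everywhere. Statements (i)–(iv) of Theorem 5.1 hold with $H=O(h_0)$.

*Proof.* We have $\zeta\ddot y=\dot{\bar y}-\dot y$, with $\dot y(0)=0$ and $\|\dot{\bar y}\|\le1$. This gives the speed and acceleration bounds, and $\|\bar y-y\|\le\zeta$. The reading is therefore within $h_0\tau_0$ of $\|\bar y-x\|$. Apply Theorem 5.1 to $\bar y$. ∎

**Remark 6.1.** A positive tolerance is unavoidable under a fixed bound $\|\ddot y\|\le M$. At a time $s$ with $D(s)\ge1/2$, let the target move with velocity $\nu e(s)$ or $-\nu e(s)$ for time $\tau$. The agent's two responses differ by at most $M\tau^2$, so the two final distances differ by $2\nu\tau+O((M+1)\tau^2)$. For a small fixed $\tau$, one choice gives $|D(s+\tau)-1|\ge\nu\tau/2$. Repeating this prevents $D\to1$.

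## VII. Optimality of the Error Bounds

We now construct $n$ target paths that leave a common point and produce the same measurements, however the agent responds. Define

$$\nu_*=\begin{cases}\nu,&\nu\le1/2,\\ \nu\big/\sqrt{1+(1-2/n)\nu^2},&\nu>1/2.\end{cases}$$

Then $\kappa_n\nu_*<1$. If $n=2$, then $\nu_*=\nu$ for every $\nu$.

The first lemma says that a regular simplex can move rigidly, with slow vertices, so as to remain equidistant from an agent of velocity $u$.

**Lemma 7.1.** Let $p_1,\dots,p_n$ be unit vectors in $\mathbb R^n$ with $\|p_i-p_j\|=2v$ for $i\ne j$, where $0<v\le\nu_*$. These vectors form a basis. For every $\|u\|\le1$ there are vectors $w_i$ with $\|w_i\|\le\nu v/\nu_*$ such that, for all $i,j$,

$$(w_i-w_j)^\top(p_i-p_j)=0,\qquad(u-w_i)^\top p_i=(u-w_j)^\top p_j. \tag{VII.1}$$

*Proof.* See Appendix B.

Any speed left over can be used to enlarge the simplex.

**Lemma 7.2.** Fix a law obeying Constraint 2.1, and let $0<\epsilon\le1/4$. Suppose that an admissible path on $[0,s]$ has $D(s)\ge1-\epsilon$. Then there are $s'>s$ and $n$ admissible continuations $x_1,\dots,x_n$ to $[0,s']$ with a common distance record, such that one of the following holds:

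(a) $D(s')<1-\epsilon$;

(b) the points $x_i(s')$ form a regular simplex of side $\ell_\epsilon=2\nu_*(1-3\epsilon)$.

*Proof.* See Appendix C.

**Theorem 7.1.** Suppose that a law obeying Constraint 2.1 gives $\liminf D\ge1$ for every admissible target. From any initial positions, there is an admissible target with

$$\limsup_{t\to\infty}\|\hat x(t)-x(t)\|\ge\kappa_n\nu_*.$$

If the law always gives $D\to1$, there is also an admissible target whose phase error has upper limit at least $\arcsin(\kappa_n\nu_*)$.

*Proof.* We build the target path in stages, starting with $\epsilon=1/4$. In each stage the target rests for at least one unit of time, until $D\ge1-\epsilon$. This must eventually happen, because resting forever is admissible. We then apply Lemma 7.2.

If (b) holds, the estimate $\hat x(s')$ is the same for all $n$ continuations. The simplex has circumradius $\kappa_n\ell_\epsilon/2$, and its centroid minimizes the mean squared distance to the vertices. Hence some $i$ satisfies

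$$\|\hat x(s')-x_i(s')\|\ge\kappa_n\nu_*(1-3\epsilon).$$

Adopt this continuation and halve $\epsilon$. If (b) fails, adopt $x_1$ and leave $\epsilon$ unchanged.

The stages define an admissible path on $[0,\infty)$. If (b) held only finitely often, then (a) would recur with a fixed $\epsilon$, contradicting $\liminf D\ge1$. Thus (b) holds infinitely often and $\epsilon\to0$. This proves the first assertion.

For the second, let $\rho=\arcsin(\kappa_n\nu_*)$. Apply the first assertion to the same control law with the estimate $\hat x=y-(\cos\rho)y^*$. If $\psi$ is the phase error, then

$$\|\hat x-x\|^2=D^2-2D\cos\rho\cos\psi+\cos^2\rho.$$

The upper limit is at least $\sin^2\rho$, and $D\to1$. Hence $\liminf\cos\psi\le\cos\rho$. ∎

The upper and lower bounds now combine to give the main result.

**Theorem 7.2.** Let $n\ge2$ and $0<\nu<1$. Consider laws that obey Constraint 2.1 and give $D\to1$ for every admissible target.

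(i) If $n=2$ or $\nu\le1/2$, then

$$\mathcal E_n(\nu)=\sqrt{\frac{2(n-1)}n}\;\nu.$$

For any orbit with $\nu+\sigma<1$, the law of Section III with $\alpha>0$ and $h_0\le\bar h$ attains this value, and $D$ converges exponentially.

(ii) For all $n$ and $\nu$,

$$\frac{\kappa_n\nu}{\sqrt{1+(1-2/n)\nu^2}}\le\mathcal E_n(\nu)\le\min\{1,\kappa_n\nu\}.$$

The two sides differ by a factor less than $\sqrt{3/2}$, and at most $\sqrt5/2$ when $n=3$.

(iii) If $\nu+\sigma<1/(n-1)$, the least worst-case upper limit of the phase error is $\arcsin(\kappa_n\nu)$. The law in (i) with $\lambda=\kappa_n$ attains both optimal values. Under this law, $\hat x-x$ and $y-x-y^*$ tend to zero exponentially for every admissible target with Lipschitz velocity.

*Proof.* Theorem 7.1 gives the lower bounds. Theorem 5.1 and Lemma 6.1 give the upper bounds and the convergence statements, except that the bound $1$ comes from the estimate $\hat x=y$. The ratio in (ii) is largest at $\nu=1/\kappa_n$, where it equals $\sqrt{2-\kappa_n^{-2}}$. In (iii), the hypothesis forces $n=2$ or $\nu<1/2$, so $\nu_*=\nu$ and $\kappa_n\nu<1$. ∎

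## VIII. Future Work and Concluding Remarks

With exact measurements and no acceleration limit, an agent can make its distance from any slower target converge exponentially, given a bound $\nu<1$ on the speed ratio. What remains is an uncertainty in direction. Jung's constant gives its exact size in the plane and, for $\nu\le1/2$, in every dimension.

We have not determined $\mathcal E_n(\nu)$ exactly for $n\ge3$ and $\nu>1/2$, nor the optimal phase error for $n\ge3$ and $\nu+\sigma\ge1/(n-1)$. The lower bounds concern deterministic laws. The algorithm also uses many probes, and the best accuracy under a given acceleration limit and noise level remains to be found.

## Appendix

### A. Proof of Lemma 4.5

We drop the index $k$, so that $e,c,\phi,D,R$ denote values at $t_k$. Write

$$e=\cos\phi\,c+\sin\phi\,f,\qquad e^\perp=\sin\phi\,c-\cos\phi\,f,$$

where $f$ is a unit vector orthogonal to $c$. If $C_1\ge5\lambda+1$, Lemma 4.4 shows that $f\in F_k$. By Lemma 4.2, $g:=-b^\top f\in[\delta,1]$.

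For $|\chi|\le\pi$ put

$$U_1=e^\top U(\chi)=\cos\chi\cos\phi-g\sin\chi\sin\phi,$$

$$U_2=(e^\perp)^\top U(\chi)=\cos\chi\sin\phi+g\sin\chi\cos\phi.$$

Then

$$U_1^2+U_2^2=\cos^2\chi+g^2\sin^2\chi\ge\delta^2. \tag{A.1}$$

We first show that $U_2$ stays positive. Choose $A\in[\delta,1]$ and $\theta\in(0,\pi/2]$ with $A\sin\theta=\sin\phi$ and $A\cos\theta=g\cos\phi$. Then

$$U_2=A\sin(\chi+\theta),\qquad U_1(-\theta)=-U_1(\pi-\theta)=g/A\ge\delta.$$

The interval $J=[-\theta+\eta/2,\ \pi-\theta-\eta/2]$ lies in $[-\pi,\pi]$. It contains $[1/2,(\pi-1)/2]$, so $\chi(s_k)$ is in its interior.

The function $U_1$ is 1-Lipschitz. It is therefore at least $\nu+\sigma+\eta/2$ at the left end of $J$, and at most the negative of this number at the right end. By (IV.3), $\chi$ cannot leave $J$. Hence

$$U_2\ge\delta\sin(\eta/2)\quad\text{on }[s_k,t_{k+1}]. \tag{A.2}$$

Next define

$$V_1=e^\top(U-\dot x)-c^\top\dot r^*,\qquad V_2=(e^\perp)^\top(U-\dot x)+f^\top\dot r^*.$$

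Both $(e,e^\perp)$ and $(c,f)$ are orthonormal pairs. Thus $(V_1,V_2)$ is within $\nu+\sigma$ of $(U_1,U_2)$, and (A.1) gives

$$U_1V_1+U_2V_2\ge\eta\sqrt{U_1^2+U_2^2}\ge\eta U_2.$$

Let $G$ be a primitive of $U_1/U_2$ on $J$. By (A.2), $G'=O(1)$. Since $V_1=h^2\dot\chi+O(h)$ by (IV.3), we obtain

$$V_2\ge\eta-h^2\frac d{dt}G(\chi)-O(h).$$

Integrate over the cruising phase, and use $\dot y=U+O(h)$. Probing lasts only $h^2$, so the increments over the whole cycle satisfy

$$(e^\perp)^\top\Delta r+f^\top\Delta r^*\ge\eta h-O(h^2). \tag{A.3}$$

At $t_k$, the function $r^\top r^*/(\|r\|\|r^*\|)$ has gradients $\sin\phi\,e^\perp/D$ and $\sin\phi\,f/R$ with respect to $r$ and $r^*$. Its second derivatives nearby are $O(R^{-2})$, and $D=R+O(h^2)$. Taylor's formula and (A.3) give

$$\cos\phi_{k+1}-\cos\phi_k\ge\frac hR\big(\eta\sin\phi_k-O(h)\big).$$

The implied constant does not depend on $C_1$. For large enough $C_1$, the right side is therefore at least $\eta h\sin\phi_k/(2R)$. It follows that $\phi_{k+1}<\phi_k\le\pi/2$, so the left side is at most $(\phi_k-\phi_{k+1})\sin\phi_k$. Dividing by $\sin\phi_k$ proves the lemma. ∎

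### B. Proof of Lemma 7.1

The Gram matrix of the $p_i$ is $(1-2v^2)\mathbf 1\mathbf 1^\top+2v^2I$. Its eigenvalues $2v^2$ and $n(1-\kappa_n^2v^2)$ are positive, so the $p_i$ form a basis. Their mean $\bar p$ satisfies

$$\bar p^\top p_i=\|\bar p\|^2=1-\kappa_n^2v^2.$$

**Case I: $\nu>1/2$.** Adding a multiple of $\bar p$ to $u$ does not affect (VII.1), so we may assume $u^\top\bar p=0$. Let $l$ be the midpoint of the range of the numbers $u^\top p_i$. Then $|u^\top p_i-l|\le v$. Set

$$w_i=\frac{v^2u+(u^\top p_i-l)\bar p}{v^2+\|\bar p\|^2}.$$

Each difference $w_i-w_j$ is parallel to $\bar p$, and $(u-w_i)^\top p_i=l\|\bar p\|^2/(v^2+\|\bar p\|^2)$. Thus (VII.1) holds. Moreover,

$$\|w_i\|^2\le\frac{v^2}{v^2+\|\bar p\|^2}\le\frac{v^2}{1-(1-2/n)\nu_*^2}=\frac{\nu^2v^2}{\nu_*^2}.$$

**Case II: $\nu\le1/2$.** Here $v\le1/2$, and we need $\|w_i\|\le v$. For any scalar $l$ and skew-symmetric $\Omega$, the vectors $w_i=u-l\bar p-\Omega p_i$ satisfy (VII.1). By finite-dimensional duality,

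$$\min_{l,\Omega}\max_i\|w_i\|=\max\Big\{u^\top\sum_ig_i:\ \sum_i\|g_i\|\le1,\ \ \sum_ig_i^\top(l\bar p+\Omega p_i)=0\ \ \forall\,l,\Omega\Big\}.$$

Write $g_i=\sum_jM_{ij}p_j$. Since the $p_i$ form a basis, the last constraint says that $M$ is symmetric and that its entries sum to zero. Let $M_i$ be the $i$th row of $M$, and let $\xi_i$ be the sum of that row. Then $\sum_i\xi_i=0$, and

$$\Big\|\sum_ig_i\Big\|^2=2v^2\|\xi\|^2,\qquad\|g_i\|^2=(1-2v^2)\xi_i^2+2v^2\|M_i\|^2.$$

It therefore suffices to prove

$$\sum_i\sqrt{(1-2v^2)\xi_i^2+2v^2\|M_i\|^2}\ \ge\ \sqrt2\,\|\xi\|. \tag{B.1}$$

For fixed $M$, the left side is concave in $v^2\in[0,1/4]$. We need only check $v=0$ and $v=1/2$.

Assume $\xi\ne0$, and scale so that its positive entries sum to $1$. Its negative entries then sum to $-1$. Relabel so that $\xi_1$ is the largest entry and $\xi_2$ the smallest. Put $\xi'=(\xi_3,\dots,\xi_n)$ and $m=\sum_{i\ge3}|\xi_i|$. Then

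$$\|\xi\|^2\le\xi_1-\xi_2=2-m,\qquad\|\xi'\|\le m. \tag{B.2}$$

At $v=0$ the left side of (B.1) equals $2$, so (B.2) proves it. At $v=1/2$ we must show that

$$T:=\sum_i\sqrt{\xi_i^2+\|M_i\|^2}\ge2\|\xi\|.$$

As $T\ge2$, this follows from (B.2) if $m\ge1$. Assume from now on that $m<1$. The numbers $\xi_1$ and $-\xi_2$ lie in $[0,1]$ and sum to $2-m$, so

$$\xi_1^2+\xi_2^2\le1+(1-m)^2. \tag{B.3}$$

Let $a_i=(\xi_i,M_{i1},M_{i2})$. By symmetry of $M$, the vectors $(M_{i3},\dots,M_{in})$ sum to $\xi'$. The triangle inequality gives

$$T^2\ge\Big(\sum_i\|a_i\|\Big)^2+\|\xi'\|^2.$$

For $\omega\in[0,1]$, take the inner products of $a_1$, $a_2$ and $a_i$ ($i\ge3$), respectively, with

$$(1+\omega^2,\ 1-\omega^2,\ 0),\qquad-(1+\omega^2,\ 0,\ 1-\omega^2),\qquad(2\omega\operatorname{sgn}\xi_i,\ 1-\omega^2,\ \omega^2-1).$$

Each of these vectors has squared norm at most $2(1+\omega^4)$. By symmetry of $M$, the inner products sum to $2(\xi_1-\xi_2)+2\omega m$. Hence

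$$T^2\ge Y(\omega)+\|\xi'\|^2,\qquad Y(\omega):=\frac{2(2-m+\omega m)^2}{1+\omega^4}.$$

It remains to find $\omega$ with $Y(\omega)\ge Z:=4\|\xi\|^2-\|\xi'\|^2$.

If $1/2\le m<1$, then (B.2) and (B.3) give

$$Z=3\|\xi\|^2+\xi_1^2+\xi_2^2\le8-5m+m^2.$$

Consequently $Y(1/2)-Z\ge(21m-9m^2-8)/17$. This concave quadratic is positive at $m=1/2$ and at $m=1$, and hence between them.

If $m\le1/2$, then

$$Z=4(\xi_1^2+\xi_2^2)+3\|\xi'\|^2\le8-8m+7m^2.$$

Consequently

$$(1+m^4)\big(Y(m)-Z\big)\ge m^2(3-4m-6m^2+8m^3-7m^4).$$

On $[0,1/2]$ the last factor has derivative $-4-12m(1-2m)-28m^3<0$, and its value at $m=1/2$ is $1/16$. Thus $Y(m)\ge Z$, which proves (B.1). ∎

### C. Proof of Lemma 7.2

We first construct the paths for a given motion of the agent, and then close the loop.

*Step 1: a velocity field.* Write $r_i=y-x_i$ and $p_i=r_i/\|r_i\|$. Where the $r_i$ are linearly independent, consider the following linear equations in $w_1,\dots,w_n$:

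$$\begin{aligned}(w_i-w_j)^\top(x_i-x_j)&=\epsilon\nu\|x_i-x_j\|&&(i<j),\\(u-w_i)^\top p_i&=(u-w_1)^\top p_1&&(i>1).\end{aligned} \tag{C.1}$$

They have full row rank. Indeed, for each $i>1$, the coefficients of $w_i$ are, up to sign, $p_i$ and the vectors $x_i-x_j$, $j\ne i$. These form a basis, and every equation involves some $w_i$ with $i>1$.

Let $\mathcal M$ be the set of $(r_1,\dots,r_n,u)$ for which

- $\|u\|\le1$,
- all the $\|r_i\|$ have a common value $D\ge1-2\epsilon$, and
- all the $\|r_i-r_j\|$, $i\ne j$, have a common value $\ell\in(0,\ell_\epsilon+\nu_*\epsilon^2]$.

On $\mathcal M$ we have $v=\ell/(2D)\le(1-\epsilon)\nu_*$. Lemma 7.1 supplies velocities of norm at most $(1-\epsilon)\nu$. Add to them the dilation $\epsilon\nu(x_i-\bar x)/\ell$, where $\bar x$ is the centroid. The dilation has norm $\epsilon\nu\kappa_n/2<\epsilon\nu$, and by symmetry its inner product with $p_i$ does not depend on $i$. The sum therefore solves (C.1) with $\max_i\|w_i\|<\nu$.

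By the full rank, this solution extends smoothly to a neighborhood of the point and retains the strict bound there. Convex combinations preserve both (C.1) and the bound. A partition of unity thus gives a smooth solution $w_i(r_1,\dots,r_n,u)$ with $\|w_i\|<\nu$ on a neighborhood of $\mathcal M$.

For a 1-Lipschitz path $y$, consider the Carathéodory equations

$$\dot x_i=w_i(y-x_1,\dots,y-x_n,\dot y), \tag{C.2}$$

started from a configuration in $\mathcal M$. By (C.1), the solution keeps the distances $\|y-x_i\|$ equal and increases every side at rate $\epsilon\nu$. It exists as long as $D\ge1-2\epsilon$ and $\ell\le\ell_\epsilon+\nu_*\epsilon^2$.

*Step 2: closing the loop.* We use Tonelli's method of delays. Put $s^*=s+\ell_\epsilon/(\epsilon\nu)$. Suppose that the continuations have been built up to a time $a\in[s,s^*)$, with a common record, mutual distances $\epsilon\nu(a-s)$, and $D(a)\ge1-\epsilon$. This holds for $a=s$.

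Let $a'$ be the least of $a+\epsilon/2$, $s^*$ and the first review time after $a$. On $[a,a']$ the law is a causal continuous map $y=\mathcal LD$. For a small $\varsigma>0$, solve (C.2) together with

$$y(t)=(\mathcal LD)(\max\{a,t-\varsigma\}),\qquad D=\|y-x_1\|,$$

on successive intervals of length $\varsigma$. If $a=s$, start from a regular simplex of side $\varsigma$ that has $x(s)$ as a vertex and has all its vertices at distance $D(s)$ from $y(s)$. Since $|\dot D|\le2$, we have $D\ge1-2\epsilon$ on $[a,a']$. The solution therefore exists on the whole interval when $\varsigma\le\nu_*\epsilon^2$.

By the Arzelà–Ascoli theorem, these solutions converge uniformly along some sequence $\varsigma\to0$. In the limit, the $x_i$ are $\nu$-Lipschitz continuations, equidistant from $y$, with mutual distances $\epsilon\nu(t-s)$. Continuity of $\mathcal L$ gives $y=\mathcal LD$. Thus $y$ is the closed-loop response to each $x_i$.

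If $D(a')<1-\epsilon$ or $a'=s^*$, stop and set $s'=a'$. Otherwise repeat the step from $a'$. The process stops after finitely many steps. If it did not, infinitely many review times would occur before $s^*$ for the admissible path obtained by following $x_1$ and then resting, contrary to Constraint 2.1. At termination, (a) or (b) holds. ∎
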